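# Minimax Regret and the Limits of Horizon-Free Reinforcement Learning for Block and Low-Rank MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

When transitions are time-homogeneous and an episode pays at most one in total, tabular Markov decision processes (MDPs) and MDPs with known linear features can be learned with regret polylogarithmic in the horizon $H$. We determine what happens when the representation must be learned from a class $\Phi$. For block MDPs with $S$ latent states and $A$ actions, we prove a worst-case lower bound of $\Omega(\sqrt{SAHK\log|\Phi|})$ on the regret over $K$ episodes, and an upper bound of $\tilde O(\sqrt{SAHK(S+\log|\Phi|)})$. Both bounds also hold for low-rank MDPs, with the rank $d$ in place of $S$. Thus horizon-free representation learning is impossible in general, and the minimax regret is determined up to logarithmic factors once $\log|\Phi|$ exceeds $S$ or $d$. We also identify the decoder classes that escape this lower bound. For every class, the minimax regret is $\sqrt{A\min\{\mathfrak s,H\}K}$ up to factors polynomial in $S$ and $\log(|\Phi|AHK)$, where $\mathfrak s$ is a star number of the class. One algorithm attains the upper bounds without knowing $\mathfrak s$.

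## 1 Introduction

Jiang and Agarwal (2018) asked whether a long horizon makes reinforcement learning (RL) harder once the total reward of an episode is normalized to $[0,1]$. For time-homogeneous tabular MDPs, it essentially does not (Wang et al., 2020; Zhang et al., 2021a). These MDPs admit *horizon-free* regret bounds, in which $H$ appears only inside logarithms. Such bounds are now known for linear mixture MDPs (Zhang et al., 2021b; Zhou and Gu, 2022), linear MDPs (Zhang et al., 2024), and model classes of small eluder dimension (Huang et al., 2024; Wang et al., 2025).

These results do not cover the two standard models of representation learning, *block MDPs* (Krishnamurthy et al., 2016; Du et al., 2019) and *low-rank MDPs* (Agarwal et al., 2020). In both, the learner knows only that the correct representation lies in a class $\Phi$, and it should pay only $\log|\Phi|$ for this. To our knowledge, all such guarantees are polynomial in $H$, and no lower bound for time-homogeneous dynamics explains why. We therefore ask:

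> *Can RL remain horizon-free when the representation is unknown? If not, what does the horizon cost?*

We answer both questions.

- For low-rank MDPs, we give an algorithm, WRT, with regret $\tilde O(\sqrt{dAHK(d+\log|\Phi|)})$. This is the simpler of our two upper bounds, and it introduces the tools for the other.
- For block MDPs, WRT has regret $\tilde O(\sqrt{SA\min\{\mathfrak s,H\}K(S+\log|\Phi|)})$, with no additive lower-order term. Here $\mathfrak s$ is the star number of $\Phi$ (Definition 3.4). The bound is horizon-free when $\mathfrak s$ is small, even if the eluder dimension is of order $|\Phi|$.
- We prove a worst-case lower bound of $\Omega(\sqrt{SAHK\log|\Phi|})$, and its analogue for low-rank MDPs. It matches the upper bounds in all five parameters when $\log|\Phi|\ge S$, respectively $\log|\Phi|\ge d$.
- For *every* decoder class, we prove a lower bound of $\Omega(\sqrt{A\min\{\mathfrak s,H\}K})$, provided that episodes may terminate early. The star number therefore decides whether a class can be learned horizon-free.

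**Table 1.** Regret for time-homogeneous MDPs with total reward at most one. The GOLF rows instantiate the coverability bound with the size of a single step's function class. Lower bounds are capped at order $K$.

| Model | Result | Regret | Representation |
|---|---|---|---|
| Tabular | Zhang et al. (2021a) | $\tilde O(\sqrt{SAK}+S^2A)$ | Known |
| Linear mixture | Zhou and Gu (2022) | $\tilde O(d\sqrt K+d^2)$ | Known |
| Linear | Zhang et al. (2024) | $\tilde O(d^{5.5}\sqrt K+d^{6.5})$ | Known |
| Low-rank | GOLF (Xie et al., 2023) | $\tilde O(H\sqrt{dAK(d+\log\lvert\Phi\rvert)})$ | Unknown |
| Low-rank | **Theorem 4.1** | $\tilde O(\sqrt{dAHK(d+\log\lvert\Phi\rvert)})$ | Unknown |
| Low-rank | **Theorem 5.3** | $\Omega(\sqrt{dAHK\log\lvert\Phi\rvert})$ | Unknown, worst class |
| Block | GOLF (Xie et al., 2023) | $\tilde O(H\sqrt{SAK(SA+\log\lvert\Phi\rvert)})$ | Unknown |
| Block | **Theorem 5.1** | $\tilde O(\sqrt{SA\min\{\mathfrak s,H\}K(S+\log\lvert\Phi\rvert)})$ | Unknown |
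| Block | **Theorem 5.3** | $\Omega(\sqrt{SAHK\log\lvert\Phi\rvert})$ | Unknown, worst class |
| Block | **Theorem 5.5** | $\Omega(\sqrt{A\min\{\mathfrak s,H\}K})$ | Unknown, every class |

**Notation.** We write $[n]=\{1,\dots,n\}$ and $y^+=\max\{y,0\}$, and $[y]_{[0,1]}$ is the projection of $y$ onto $[0,1]$. Logarithms are natural unless a base is shown. Throughout, $T=KH$ and $\iota=1+\log T$. The symbols $O$ and $\Omega$ hide absolute constants. The symbol $\tilde O$ also hides logarithms of $S,d,A,H,K$ and $1/\delta$, but never $\log|\Phi|$.

## 2 Related Work

**Horizon-free RL.** In tabular MDPs, even the logarithmic dependence on $H$ can be removed (Zhang et al., 2022; Zhou et al., 2026). With function approximation, horizon-free analyses bound the total variance along an episode by telescoping squared values, and cut the episode off once its estimates become outdated (Zhang et al., 2021b; Zhou and Gu, 2022). We use both devices in Lemma 4.4. The bounds of Huang et al. (2024) and Wang et al. (2025) allow nonlinear models but scale with an eluder dimension, which for an unknown decoder can be of order $|\Phi|$.

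**RL with unknown representations.** Polynomial sample complexity is known for block MDPs (Du et al., 2019; Misra et al., 2020; Mhammedi et al., 2023) and for low-rank MDPs (Agarwal et al., 2020). The closest upper bound to ours is the coverability analysis by Xie et al. (2023) of the GOLF algorithm (Jin et al., 2021). We use the global optimism of GOLF, and Lemma 4.5 adapts the coverability argument to data pooled across steps. Testing Bellman residuals against a class of weights appears in Amortila et al. (2024). Cheng et al. (2023) prove a lower bound linear in $H$ on the sample complexity of low-rank MDPs. Their model lets transitions change with the step, and their bound has no $\log|\Phi|$ factor.

**Disagreement and limited trials.** The star number and its relation to the disagreement coefficient come from active learning (Hanneke and Yang, 2015). Foster et al. (2021) use disagreement coefficients under the emission distributions to obtain gap-dependent bounds for block MDPs, which are polynomial in $H$. Our hard instances present many contexts but allow few trials. Badanidiyuru et al. (2014) use this mechanism in a lower bound for contextual bandits with a budget. Here termination plays the role of the budget, and a further argument is needed to obtain the product $SAH\log|\Phi|$.

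## 3 Preliminaries

### 3.1 Episodic reinforcement learning

An MDP has a finite, arbitrarily large observation space $\mathcal X$ and a set $\mathcal A$ of $A$ actions. Let $\mathcal Z=\mathcal X\times\mathcal A$. An episode starts from $x_1\sim\mu$. At step $h\in[H]$, the learner picks $a_h$ and observes a reward $r_h\in[0,1]$ and $x_{h+1}\sim P(\cdot\mid x_h,a_h)$. Given $(x_h,a_h)$, these two are independent of each other and of the past, and their laws do not depend on $h$. The laws $\mu$ and $P$ and the reward laws are unknown.

Let $V_h^*$ and $Q_h^*$ be the optimal value functions, $J(\pi)$ the expected total reward of a policy $\pi$, and $J^*=\mathbb E_{x\sim\mu}V_1^*(x)$. If $\pi^k$ is the policy used in episode $k$, then
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[J^*-J(\pi^k)\big].$$
Our lower bounds allow randomized, history-dependent policies. Every MDP in this paper satisfies the following normalization, which implies $Q_h^*\in[0,1]$.

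**Assumption 3.1 (Bounded total reward).** From any initial observation and under any policy, $\sum_{h=1}^Hr_h\le1$ almost surely.

### 3.2 Unknown representations

**Definition 3.2 (Low-rank MDP).** The learner knows a finite class $\Phi$ of maps from $\mathcal Z$ to the Euclidean unit ball of $\mathbb R^d$. For some unknown $\phi^*\in\Phi$, $\psi:\mathcal X\to\mathbb R^d$ and $\rho\in\mathbb R^d$,
$$P(x'\mid z)=\langle\phi^*(z),\psi(x')\rangle,\qquad \mathbb E[r\mid z]=\langle\phi^*(z),\rho\rangle .$$
Moreover, $\|\rho\|_2\le\sqrt d$, and $\|\sum_{x'}\psi(x')V(x')\|_2\le\sqrt d$ for all $V:\mathcal X\to[0,1]$.

**Definition 3.3 (Block MDP).** The learner knows a finite class $\Phi$ of *decoders* $\phi:\mathcal X\to[S]$. For some unknown $\phi^*\in\Phi$, the *latent state* of $x$ is $\phi^*(x)$. The laws of the reward and of the next latent state depend on $(x,a)$ only through $(\phi^*(x),a)$. Whenever the latent state is $s$, including at the first step, the observation is drawn afresh from an unknown distribution $q_s$ on $(\phi^*)^{-1}(s)$. Labels that $\phi^*$ does not use are ignored.

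A *cell* is a set $\phi^{-1}(s)$ with $\phi\in\Phi$ and $s\in[S]$. Let $\mathcal C$ be the family of all cells.

**Definition 3.4.** The *star number* $\mathfrak s=\mathfrak s(\Phi)$ is the largest $n$ for which there are $x_1,\dots,x_n\in\mathcal X$ and $C_1,\dots,C_n\in\mathcal C$ such that $x_j\in C_i$ if and only if $i=j$. The *disagreement coefficient* of a latent state $s$ is
$$\theta_s=\sup_{u>0}\ \frac1u\,q_s\Big(\bigcup\{C\in\mathcal C:q_s(C)\le u\}\Big).$$

These are the usual active learning quantities for the cell indicators, centered at the zero function.

**Remark 3.5.** We have $1\le\theta_s\le\mathfrak s$. The first inequality follows by taking $u=1$. For the second, choose a minimal subfamily of $\{C:q_s(C)\le u\}$ with the same union. Each member contains a point that no other member contains. Hence there are at most $\mathfrak s$ members, and the union has mass at most $\mathfrak su$.

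## 4 Near-Optimal Regret for Low-Rank MDPs

We describe WRT (weighted residual testing) in a form that covers both models. For $Q:\mathcal Z\to[0,1]$, let $V_Q(x)=\max_aQ(x,a)$. We identify step $h$ of episode $k$ with $t=(k-1)H+h$, and write $(z_t,r_t,x_t')$ for its transition, where $z_t=(x_t,a_t)$. A pair $(Q,Q')$ has residual
$$e_t(Q,Q')=Q(z_t)-r_t-V_{Q'}(x_t')\in[-2,1].$$
Let $\Delta_{Q,Q'}(z)$ and $\sigma^2_{Q,Q'}(z)$ be its mean and its second moment given $z_t=z$.

> **Algorithm 1: WRT**
>
> **Input:** for each $\phi\in\Phi$, a finite class $\mathcal Q_\phi$ of functions $\mathcal Z\to[0,1]$ that contains $0$; a finite class $\mathcal W$ of weights $\mathcal Z\to[0,1/4]$; $\delta\in(0,1)$.
>
> Set $\mathcal Q=\bigcup_\phi\mathcal Q_\phi$ and $\beta=1+\log(8T|\mathcal Q|^2|\mathcal W|/\delta)$. For $k=1,\dots,K$:
>
> 1. For $Q,Q'\in\mathcal Q$, compute
> $$L_k(Q,Q')=\max_{w\in\mathcal W}\sum_{t\le(k-1)H}\Big[w(z_t)e_t(Q,Q')-w(z_t)^2e_t(Q,Q')^2\Big].$$
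> 2. Call $(Q_1,\dots,Q_H)\in\bigcup_\phi\mathcal Q_\phi^H$ *feasible* if $L_k(Q_h,Q_{h+1})\le\beta$ for all $h\in[H]$, where $Q_{H+1}=0$.
> 3. Choose a feasible $(Q_1^k,\dots,Q_H^k)$ that maximizes $\sum_{j<k}V_{Q_1^k}(x_{j,1})$. Let $\phi_k$ be its representation.
> 4. At step $h$, act greedily with respect to $Q_h^k$, breaking ties by a fixed order on $\mathcal A$.

The zero sequence is always feasible. Each test uses the data from all steps. Its quadratic term is an empirical second moment, so a large weight detects a small bias wherever the residual has low variance.

For low-rank MDPs, let $\mathcal N\ni0$ be a $(1/T)$-net of the ball of radius $2\sqrt d$ in $\mathbb R^d$, with $\log|\mathcal N|=O(d\log(2dT))$. We use
$$\mathcal Q_\phi=\big\{[\langle\phi(\cdot),u\rangle]_{[0,1]}:u\in\mathcal N\big\},\qquad \mathcal W=\big\{(Q-Q'')^+/24:\ Q,Q''\in\mathcal Q\big\}.\tag{1}$$

**Theorem 4.1.** In a low-rank MDP, WRT with the classes (1) satisfies, with probability at least $1-\delta$,
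$$\mathrm{Regret}(K)=O\big(\iota\sqrt{dAHK\beta}\big),\qquad \beta=O\big(\log(|\Phi|/\delta)+d\log(2dT)\big).$$

**Remark 4.2.** This improves the GOLF bound by a factor of $\sqrt H$, and the gain comes from pooling. With known features, variance-aware estimation removes the remaining $\sqrt H$. Theorem 5.3 shows that with unknown features no method can remove it.

### 4.1 Proof sketch

The three lemmas below apply to both models. They assume a *reference sequence* $Q_1^\circ,\dots,Q_H^\circ\in\mathcal Q_{\phi^*}$, with $Q^\circ_{H+1}=0$, such that
$$\Delta_{Q_h^\circ,Q_{h+1}^\circ}\le 2/T\ \text{ for all }h\in[H],\qquad V_{Q_1^\circ}\ge V_1^*-1/T.\tag{2}$$

Let $\mathcal F_t$ be generated by everything observed before $x_t$ is drawn. In a block MDP, $\mathcal F_t$ also includes the latent state $s_t=\phi^*(x_t)$. Let $p_t$ be the conditional law of $z_t$ given $\mathcal F_t$, and set
$$n_k(z)=\sum_{t\le(k-1)H}p_t(z).$$

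**Lemma 4.3.** With probability at least $1-3\delta/4$, the following hold for all $k\in[K]$.

(a) The reference sequence is feasible in episode $k$.

(b) For all $Q,Q'\in\mathcal Q$ with $L_k(Q,Q')\le\beta$, and all $w\in\mathcal W$,
$$\sum_zn_k(z)\big[w(z)\Delta_{Q,Q'}(z)-3w(z)^2\sigma_{Q,Q'}^2(z)\big]\le3\beta .$$

(c) If $k\ge2$, then $\big|\frac1{k-1}\sum_{j<k}V_Q(x_{j,1})-\mathbb E_\mu V_Q\big|\le\sqrt{\beta/(2(k-1))}$ for all $Q\in\mathcal Q$.

Let $\mathcal E_k$ be the event that (b) holds at $k$. It is determined by the first $k-1$ episodes. For $t=(k,h)$, write $\Delta_t$ and $\sigma_t^2$ for the functions associated with $(Q_h^k,Q_{h+1}^k)$, and put
$$b_t=\sum_zp_t(z)\Delta_t^+(z),\qquad v_t=\sum_zp_t(z)\sigma_t^2(z).$$
The next lemma shows that an error proportional to $v_t$ can be summed over an episode without a factor of $H$.

**Lemma 4.4.** Fix $\eta\in[0,1/24]$, and let $g_t\ge0$ be $\mathcal F_t$-measurable. Suppose that on $\mathcal E_k$, every step $t$ of episode $k$ satisfies $b_t\le3\eta v_t+g_t$. Let $G_k=\min\{1,\sum_hg_{k,h}\}$. Then, with probability at least $1-\delta$,
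$$\mathrm{Regret}(K)=O\Big(\eta K+\sum_{k=1}^KG_k+\sqrt{\beta K}+\beta\Big).$$

The third lemma provides such $g_t$ when $\mathcal W$ contains a weight proportional to the Bellman error.

**Lemma 4.5.** Let $\bar p$ be a fixed function with $p_t\le\bar p$ for all $t$. Fix $\mathcal Z_0\subseteq\mathcal Z$, and let $\Gamma=\sum_{z\in\mathcal Z_0}\bar p(z)$. Call step $t$ *coarse* if $p_t$ is supported in $\mathcal Z_0$. Suppose that for each coarse step there are a set $D\supseteq\operatorname{supp}p_t$ and a weight $w\in\mathcal W$ with
$$\|w-\mathbf 1_D\Delta_t^+/24\|_\infty\le1/T.\tag{3}$$
Then there are $\mathcal F_t$-measurable $g_t\ge0$ such that, on $\mathcal E_k$, $b_t\le g_t$ for each coarse step of episode $k$. Moreover, it always holds that
$$\sum_{t\text{ coarse}}g_t=O\big(\iota\sqrt{\beta\Gamma T}+\iota\,\Gamma H\big).$$

In a low-rank MDP, we can make every step coarse with $\Gamma\le(d+1)A$. Theorem 4.1 then follows from Lemma 4.4 with $\eta=0$.

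## 5 The Cost of the Horizon in Block MDPs

For block MDPs, we run WRT with
$$\begin{aligned}\mathcal Q_\phi&=\Big\{(x,a)\mapsto f(\phi(x))\,\mathbf 1\{a=\pi(\phi(x))\}:\ f:[S]\to\{0,\tfrac1T,\dots,1\},\ \pi:[S]\to\mathcal A\Big\},\\ \mathcal W&=\Big\{(x,a)\mapsto\tfrac14\mathbf 1\{x\in C\}\,Q(x,a):\ C\in\mathcal C,\ Q\in\mathcal Q\Big\}.\end{aligned}\tag{4}$$
The test is one-sided, so a candidate needs only one value and one action per latent state. This is why $\log|\mathcal Q|$ grows with $S$ rather than $SA$. The analysis has two further ingredients.

**Variance-aware tests on pieces.** A *piece* in episode $k$ is the intersection of a cell of $\phi_k$ with a cell of $\phi^*$. The Bellman error of the greedy action is constant on each piece. The class $\mathcal W$ contains multiples of the indicator of every piece, although the learner does not know which weights these are. We thus obtain a Bernstein-type bound on each piece, as if it were a state of a tabular MDP.

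**A potential that survives changes of decoder.** The pieces change between episodes, so their counts do not telescope. Instead, for each observation $x$ we count how often the learner was in the latent state of $x$ and *would have* played $a$ had it seen $x$. These virtual counts do telescope. Convexity transfers the cost of a piece to its observations, at a total price governed by $\theta_s$. For latent states with $\theta_s>H$, Lemma 4.5 gives a better bound.

**Theorem 5.1.** In a block MDP, let $\Theta=\sum_s\min\{\theta_s,H\}$, so that $\Theta\le S\min\{\mathfrak s,H\}$. WRT with the classes (4) satisfies, with probability at least $1-\delta$,
$$\mathrm{Regret}(K)=O\big(\iota\sqrt{A\Theta K\beta}\big),\qquad\beta=O\big(\log(|\Phi|/\delta)+S\log(2AT)\big).$$

**Remark 5.2.** WRT needs neither $\theta_s$ nor $\mathfrak s$, and it uses no model of the emissions. It enumerates $\mathcal Q$ and $\mathcal W$, so it is not computationally efficient. Our results concern statistical complexity only.

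We now show that the worst case of Theorems 4.1 and 5.1 cannot be improved.

**Theorem 5.3.** Let $S\ge5$, $A\ge2$, $H\ge128\log_2S$, $N\ge(SAH)^4$ and $K\ge1$ be integers. There is a decoder class with $N\le|\Phi|\le SN$ such that every algorithm has
$$\mathbb E[\mathrm{Regret}(K)]=\Omega\big(\min\{K,\sqrt{SAHK\log N}\}\big)$$
on some block MDP with this class. The same bound holds for low-rank MDPs with $d=S+1$ and a feature class with $N\le|\Phi|\le SAN$.

**Remark 5.4.** Theorems 4.1, 5.1 and 5.3 determine the minimax regret of both models up to logarithmic factors when $\log|\Phi|\ge S$, respectively $\log|\Phi|\ge d$. For the smaller classes covered by Theorem 5.3, a gap of at most $\sqrt S$ or $\sqrt d$ remains. The construction also shows that finding an $\varepsilon$-optimal policy takes $\Omega(SAH\log N/\varepsilon^2)$ episodes (Appendix B.2).

The dependence on $H$ in Theorem 5.1 is also right for each individual class. Let $\Phi^\perp$ be $\Phi$ extended by one observation $\perp$, which every decoder maps to one new latent state. This lets an episode terminate visibly. Note that $|\Phi^\perp|=|\Phi|$ and $\mathfrak s(\Phi^\perp)=\mathfrak s(\Phi)+1$.

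**Theorem 5.5.** Let $A,H\ge2$, and let $\Phi$ be any decoder class with $\mathfrak s=\mathfrak s(\Phi)\ge2$. Every algorithm has
$$\mathbb E[\mathrm{Regret}(K)]=\Omega\big(\min\{K,\sqrt{A\min\{\mathfrak s,H\}K}\}\big)$$
on some block MDP with class $\Phi^\perp$.

**Remark 5.6.** Take $\mathcal X=[H]$, $A=2$ and $K\ge H$, and compare two classes of $H$ binary decoders, each extended by $\perp$.

- The thresholds $\mathbf 1\{x\ge j\}$ have $\mathfrak s=2$, so the regret is $\tilde O(\sqrt K)$, although their eluder dimension is of order $H$.
- The singletons $\mathbf 1\{x=j\}$ have $\mathfrak s=H$, so the regret is $\Omega(\sqrt{HK})$.

The second example rules out any bound of the form $\mathrm{poly}(S,A,\log|\Phi|,\log H)\cdot K^c$ with $c<1$, already with three latent states and two actions.

## 6 Conclusion

With an unknown representation, a long horizon costs a factor of $\sqrt H$ in worst-case regret, even under time-homogeneous dynamics and bounded total reward. For a given decoder class the cost is $\sqrt{\min\{\mathfrak s,H\}}$, up to factors polynomial in $S$ and logarithms. Two questions remain open: whether the additive $S$ next to $\log|\Phi|$ can be removed, and whether an oracle-efficient algorithm attains these rates.

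## Appendix A. Proofs of the Results in Section 4

### A.1 Proof of Lemma 4.3

Fix $k,Q,Q',w$, and put $Y_t=w(z_t)e_t(Q,Q')$, so that $|Y_t|\le1/2$. All sums over $t$ below run over $t\le(k-1)H$.

(a) Take $(Q,Q')=(Q_h^\circ,Q_{h+1}^\circ)$. By Lemma C.1 and (2), the conditional mean of $e^{Y_t-Y_t^2}$, given the history up to and including $z_t$, is at most $1+1/(2T)$. Hence $\mathbb E\exp\sum_t(Y_t-Y_t^2)\le e$. By Markov's inequality, the sum exceeds $\beta$ with probability at most $e^{1-\beta}$. A union bound over $(k,h,w)$ gives failure probability at most $\delta/8$.

(b) Let $M_t=\mathbb E[Y_t-3Y_t^2\mid\mathcal F_t]$. By Lemma C.1,
$$\mathbb E\big[e^{M_t-(Y_t-Y_t^2)}\mid\mathcal F_t\big]\le e^{M_t}(1-M_t)\le1 .$$
The variable $Y_t$ involves $x_t'$, so it need not be $\mathcal F_{t+1}$-measurable. It is, however, $\mathcal F_{t+2}$-measurable. Therefore the product of these exponentials over odd $t$ has mean at most one, and so does the product over even $t$. Outside an event of probability $2e^{-\beta}$,
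$$\sum_tM_t\le\sum_t(Y_t-Y_t^2)+2\beta\le L_k(Q,Q')+2\beta .$$
The left side is the sum in (b). A union bound over $(k,Q,Q',w)$ gives failure probability at most $\delta/4$.

(c) The initial observations are i.i.d. Hoeffding's inequality and a union bound over $(k,Q)$ give failure probability at most $2K|\mathcal Q|e^{-\beta}\le\delta/4$. ∎

### A.2 Proof of Lemma 4.4

Let $\mathbb E_k$ and $\mathbb P_k$ condition on the first $k-1$ episodes. Assume $\mathcal E_k$, and drop the index $k$ from the steps of episode $k$. Define
$$W_h=\sum_{j<h}r_j+V_{Q_h^k}(x_h)\in[0,2],\qquad I_h=\mathbf 1\Big\{\sum_{j\le h}g_j\le1\Big\},\qquad\tau=\sum_{h=1}^HI_h .$$
Each $I_h$ is $\mathcal F_{k,h}$-measurable, and $I_h$ is nonincreasing in $h$. Since the actions are greedy, the residual of $(Q_h^k,Q_{h+1}^k)$ at step $h$ is $e_h=W_h-W_{h+1}$. Therefore
$$e_h^2=W_{h+1}^2-W_h^2+2W_he_h.$$

Let $U=\mathbb E_k\sum_hI_hb_h$. Conditioning on the history up to $z_h$ gives
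$$\mathbb E_k[I_hW_he_h]=\mathbb E_k[I_hW_h\Delta_h(z_h)]\le2\,\mathbb E_k[I_hb_h].$$
It follows that
$$\mathbb E_k\sum_hI_hv_h=\mathbb E_k\sum_hI_he_h^2\le\mathbb E_kW_{\tau+1}^2+4U\le4+4U .$$
Since $\sum_hI_hg_h\le G_k$, the hypothesis gives $U\le12\eta(1+U)+\mathbb E_kG_k$. As $\eta\le1/24$, we get $U\le24\eta+2\mathbb E_kG_k$. If $\tau<H$, then $G_k=1$. Hence
$$\mathbb E_\mu V_{Q_1^k}-J(\pi^k)=\mathbb E_k[W_1-W_{H+1}]\le U+2\,\mathbb P_k(\tau<H)\le24\eta+4\,\mathbb E_kG_k .\tag{5}$$

On the event of Lemma 4.3, parts (a) and (c), the choice of $Q_1^k$ and (2) give, for $k\ge2$,
$$J^*\le\mathbb E_\mu V_{Q_1^k}+\sqrt{2\beta/(k-1)}+1/T .$$
Combining this with (5), and bounding the regret of the first episode by one, we obtain
$$\mathrm{Regret}(K)\le2+3\sqrt{\beta K}+24\eta K+4\sum_k\mathbb E_kG_k.$$

Finally, $e^{-y}\le1-y/2$ on $[0,1]$, so $\exp\sum_k(\frac12\mathbb E_kG_k-G_k)$ has mean at most one. Thus $\sum_k\mathbb E_kG_k\le2\sum_kG_k+2\beta$, except with probability $e^{-\beta}\le\delta/4$. ∎

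### A.3 Proof of Lemma 4.5

If $\Gamma=0$ there are no coarse steps, so assume $\Gamma>0$. Consider a coarse step $t$ of episode $k$, on $\mathcal E_k$.

The map $y\mapsto y\Delta_t(z)-12y^2$ is $8$-Lipschitz on $[0,1/4]$. At $y=\mathbf 1_D(z)\Delta_t^+(z)/24$ it equals $\mathbf 1_D(z)\Delta_t^+(z)^2/48$. Apply Lemma 4.3(b) to the weight in (3), using $\sigma_t^2\le4$, $\sum_zn_k(z)\le T$ and $\beta\ge3$. This gives
$$\sum_{z\in D}n_k(z)\Delta_t^+(z)^2\le48(3\beta+8)\le288\beta .$$

Set $\lambda=\max\{H,\sqrt{\beta T/\Gamma}\}$. At each $z$ with $p_t(z)>0$, the AM-GM inequality and $\Delta_t^+\le1$ give
$$p_t\Delta_t^+\le\frac{n_k(\Delta_t^+)^2}{\lambda}+p_t\min\Big\{1,\frac{\lambda p_t}{n_k}\Big\}\le\frac{n_k(\Delta_t^+)^2}{\lambda}+\frac{2\lambda\,\bar p\,p_t}{n_k+\lambda\bar p}.$$
Therefore $b_t\le g_t$, where
$$g_t=\frac{288\beta}\lambda+2\lambda\sum_{z\in\mathcal Z_0:\,\bar p(z)>0}\frac{\bar p(z)\,p_t(z)}{n_k(z)+\lambda\bar p(z)} .$$

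For each $z$ in this sum, $n_{k+1}(z)-n_k(z)\le H\bar p(z)\le\lambda\bar p(z)$. Since $y\le2\log(1+y)$ on $[0,1]$,
$$\sum_{k=1}^K\frac{n_{k+1}(z)-n_k(z)}{n_k(z)+\lambda\bar p(z)}\le2\log(1+T/\lambda)\le2\iota .$$
Hence $\sum_{t\text{ coarse}}g_t\le288\beta T/\lambda+4\lambda\Gamma\iota$. Substituting $\lambda$ proves the claim. ∎

### A.4 Proof of Theorem 4.1

For any $Q':\mathcal Z\to[0,1]$, the backup $(\mathcal TQ')(z)=\mathbb E[r+V_{Q'}(x')\mid z]$ is nonnegative and equals $\langle\phi^*(z),u\rangle$ for some $\|u\|_2\le2\sqrt d$. So $[\mathcal TQ']_{[0,1]}$ is uniformly within $1/T$ of a member of $\mathcal Q_{\phi^*}$.

Applying this to $Q_h^*=\mathcal TQ_{h+1}^*$ gives a sequence that satisfies (2). It also gives (3) with $D=\mathcal Z$, because
$$\Delta_t^+=\big(Q_h^k-[\mathcal TQ_{h+1}^k]_{[0,1]}\big)^+.$$

Take $\mathcal Z_0=\mathcal Z$ and $\bar p(x,a)=\mu(x)+\max_zP(x\mid z)$. By Lemma C.3, $\Gamma\le(d+1)A$. Lemmas 4.4 and 4.5 with $\eta=0$ give
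$$\mathrm{Regret}(K)=O\big(\iota\sqrt{dAHK\beta}+\iota\,dAH+\beta\big).$$
If $K\ge dAH\beta$, the first term dominates. Otherwise the theorem follows from $\mathrm{Regret}(K)\le K$. ∎

## Appendix B. Proofs of the Results in Section 5

### B.1 Proof of Theorem 5.1

The bound on $\beta$ follows from $|\mathcal Q|\le|\Phi|(A(T+1))^S$ and $|\mathcal W|\le S|\Phi||\mathcal Q|$.

Let $\eta_0=\iota\sqrt{A\Theta\beta/K}$. We must show that the regret is $O(\eta_0K)$, so we may assume $\eta_0\le1/24$. Since $\eta_0\ge1/T$, there is a multiple $\eta$ of $1/(4T)$ in $[\eta_0/2,\eta_0]$. Put $\gamma=3\beta/\eta\ge1$.

**Step 1: the reference sequence.** The value $V_h^*$ and an optimal action $\pi_h^*$ depend only on the latent state. Define $Q_h^\circ\in\mathcal Q_{\phi^*}$ by taking $\pi=\pi_h^*$ and rounding $V_h^*$ down to a multiple of $1/T$. The mean residual is at most $1/T$ at the optimal action and at most $0$ at other actions. So (2) holds.

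**Step 2: notation.** Write $q(x)=q_{\phi^*(x)}(x)$, and let $\pi_t:\mathcal X\to\mathcal A$ be the greedy rule at step $t$. Then
$$p_t(x,a)=q(x)\,\mathbf 1\{\phi^*(x)=s_t,\ \pi_t(x)=a\}.$$
Hence $n_k(x,a)=q(x)\nu_k(x,a)$, where the virtual count is
$$\nu_k(x,a)=\big|\{t\le(k-1)H:\ s_t=\phi^*(x),\ \pi_t(x)=a\}\big|\le T .$$
On a piece $c$ of episode $k$, the functions $\pi_t(x)$, $\Delta_t(x,\pi_t(x))$ and $\sigma_t^2(x,\pi_t(x))$ are constant, for every step $t$ of that episode. We write $q(c)$, $p_t(c,a)$ and $n_k(c,a)$ for sums over $x\in c$, and ignore pieces with $q(c)=0$.

**Step 3: coarse steps.** Apply Lemma 4.5 with $\bar p(x,a)=q(x)$ and $\mathcal Z_0=\{(x,a):\theta_{\phi^*(x)}>H\}$. A step is then coarse exactly when $\theta_{s_t}>H$, and $\Gamma H\le A\Theta$.

To verify (3), take $C=(\phi^*)^{-1}(s_t)$ and $D=\{(x,\pi_t(x)):x\in C\}$. On $D$, the error $\Delta_t$ is a function of $\phi_k(x)$. Let $Q\in\mathcal Q_{\phi_k}$ have the actions of $\pi_t$ and the values $\Delta_t^+/6$ on $D$, rounded to multiples of $1/T$. Then $w=\frac14\mathbf 1_CQ$ satisfies (3). Since $A\Theta\le K$, we obtain
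$$\sum_{t\text{ coarse}}g_t=O\big(\iota\sqrt{\beta A\Theta K}+\iota A\Theta\big)=O(\eta_0K).\tag{6}$$

**Step 4: fine steps.** Call a latent state $s$ *fine* if $\theta_s\le H$. Use the same word for steps and pieces in such a state.

Let $t$ be a fine step of episode $k$, let $c$ be a piece in state $s_t$, and let $a$ be the action of $\pi_t$ on $c$. The weight $\eta\mathbf 1_{c\times\{a\}}$ belongs to $\mathcal W$. On $\mathcal E_k$, Lemma 4.3(b) therefore gives
$$n_k(c,a)\,(\eta\Delta_t-3\eta^2\sigma_t^2)\le3\beta\quad\text{on }c\times\{a\}.$$
Together with $\Delta_t\le1$, this yields
$$\Delta_t^+\le3\eta\sigma_t^2+\min\Big\{1,\frac\gamma{n_k(c,a)}\Big\}\le3\eta\sigma_t^2+\frac{2\gamma}{1+n_k(c,a)} .$$
Averaging under $p_t$ shows that $b_t\le3\eta v_t+g_t$, where
$$g_t=2\gamma\sum_{c,a}\frac{p_t(c,a)}{1+n_k(c,a)}$$
and $c$ ranges over the fine pieces of episode $k$. Since $\min\{1,y\}\le2\log(1+y)$ for $y\ge0$,
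$$\min\Big\{1,\sum_{t\text{ fine in episode }k}g_t\Big\}\le4\gamma\sum_{c,a}\log\frac{1+n_{k+1}(c,a)}{1+n_k(c,a)} .\tag{7}$$

**Step 5: the potential.** For $x$ with latent state $s$, let
$$\kappa(x)=\min\{q_s(C):x\in C\in\mathcal C\}.$$
Every piece $c\ni x$, in any episode, satisfies $q(c)\ge\kappa(x)$.

Fix $k$, $c$ and $a$. The increment $\ell=\nu_{k+1}(x,a)-\nu_k(x,a)$ is the same for all $x\in c$. Let $\bar\nu$ be the mean of $\nu_k(x,a)$ under the distribution $q(x)/q(c)$ on $c$. By Jensen's inequality,
$$\begin{aligned}\log\frac{1+n_{k+1}(c,a)}{1+n_k(c,a)}&=\int_0^\ell\frac{q(c)\,dy}{1+q(c)(\bar\nu+y)}\\&\le\sum_{x\in c}q(x)\int_0^\ell\frac{dy}{1+q(c)(\nu_k(x,a)+y)}\\&\le\sum_{x\in c}q(x)\int_{\nu_k(x,a)}^{\nu_{k+1}(x,a)}\frac{dy}{1+\kappa(x)y}.\end{aligned}$$
The last integrand does not depend on $k$, so these integrals telescope. The sum of (7) over $k$ is thus at most
$$4\gamma A\sum_{s\text{ fine}}\int_0^T\mathbb E_{x\sim q_s}\Big[\frac1{1+\kappa(x)y}\Big]dy .$$

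Definition 3.4 says that $q_s(\kappa\le u)\le\theta_su$ for all $u>0$. Hence, for $y\ge1$,
$$\mathbb E_{x\sim q_s}\Big[\frac1{1+\kappa(x)y}\Big]\le\int_0^1q_s\Big(\kappa\le\frac1{uy}\Big)du\le\frac1y+\int_{1/y}^1\frac{\theta_s}{uy}\,du\le\frac{\theta_s(1+\log y)}y .$$
The integral over $[0,T]$ is therefore at most $1+\theta_s\iota\log T\le\theta_s\iota^2$. So the sum of (7) over $k$ is at most $4\gamma A\Theta\iota^2=O(\eta_0K)$.

Together with (6), this gives $\sum_kG_k=O(\eta_0K)$. Since $\beta\le K$, Lemma 4.4 completes the proof. ∎

### B.2 Proof of Theorem 5.3

First assume $K\ge SAH\log N$.

**The instances.** Let $R$ be the largest power of two with $2R+1\le S$. Let $B=R(A-1)$, so that $SA/8\le B\le SA/2$. Set
$$\alpha=\frac4H,\qquad n_0=\frac{4K}B,\qquad m=\lceil2\alpha n_0\rceil,\qquad\varepsilon^2=\frac{\log N}{32m}.$$
Since $H\ge256$,
$$64\log N\le\frac{32K}{HB}\le m\le\frac{33K}{HB}\le0.13K .\tag{8}$$

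The actions are $0,\dots,A-1$. An episode starts at the root of a complete binary tree with $R$ leaves, which we call *rooms*. The $R-1$ internal nodes are observed directly. At an internal node, action $0$ moves left and every other action moves right.

In room $j$ the learner observes $(j,y)$, where $y\in\{0,1\}^N$ has independent $\mathrm{Bernoulli}(\alpha)$ coordinates. Action $0$ stays in the room and redraws $y$. Any other action is a *trial*: it pays a Bernoulli reward and leads to an absorbing observation $\perp$. All other rewards are zero, so Assumption 3.1 holds.

The instances are indexed by $\omega=(j,a,i)\in[R]\times[A-1]\times[N]$. In instance $\omega$, a trial of action $a'$ at $(j',y)$ has mean reward $\frac12+\varepsilon\xi$, where
$$\xi=\mathbf 1\{(j',a')=(j,a)\}\,(y_i-\alpha).$$
The trial is a *hit* for $\omega$ if $(j',a')=(j,a)$ and $y_i=1$. In the null instance, indexed by $0$, every trial has mean $\frac12$.

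**The decoder class.** Let $\phi_{j,i}$ send the observations $(j,y)$ with $y_i=1$ to a special latent state $\star$. It sends every other observation to its room, its tree node or $\perp$. This uses $2R+1\le S$ latent states.

Instance $(j,a,i)$ is a block MDP with decoder $\phi_{j,i}$. Indeed, entering or staying in room $j$ leads to $\star$ with probability $\alpha$, and the emissions are the conditional laws of $y$ given $y_i$. The class $\Phi=\{\phi_{j,i}\}$ has $RN$ members.

**Reduction to counting hits.** Consider the policy that goes to room $j$ and plays $a$ as soon as $y_i=1$, or at step $H$ if this never happens. It has at least $H/2$ draws available, so in instance $\omega$,
$$J^*\ge\tfrac12+\varepsilon(1-e^{-2}-\alpha)\ge\tfrac12+0.84\varepsilon .$$
Any policy has value at most $\frac12+\varepsilon\,\mathbb P(\text{hit})$.

Fix an algorithm. Let $\tau_\omega$ be the first episode by the end of which it has made at least $m$ hits for $\omega$ or at least $n_0$ trials of the pair $(j,a)$. We will show that
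$$\frac1{BN}\sum_\omega\mathbb P_\omega(\tau_\omega\le K)\le\frac12.\tag{9}$$
Given (9), there is an instance $\omega$ in which the expected number of hits is at most $K/2+m\le0.63K$. Its expected regret is at least $0.21\varepsilon K$. By (8), $\varepsilon^2\ge HB\log N/(1056K)$, so this regret is $\Omega(\sqrt{SAHK\log N})$.

**Step 1: stopped likelihood ratios.** Draw i.i.d. vectors $y_{k,h}$ for all steps in advance, and show $y_{k,h}$ if the learner is in a room at step $(k,h)$. Let $\xi_k(\omega)$ be the value of $\xi$ at the trial of episode $k$. Let $\zeta_k=2r-1\in\{\pm1\}$, where $r$ is the reward of that trial. If there is no trial, set $\xi_k(\omega)=0$ and $\zeta_k=1$. Define
$$\Lambda_{\omega,k}=\prod_{l\le\min\{k,\tau_\omega\}}\big(1+2\varepsilon\xi_l(\omega)\zeta_l\big).$$
Under $\mathbb P_0$ this is a martingale with mean one, and
$$\mathbb P_\omega(\tau_\omega\le K)=\mathbb E_0\big[\Lambda_{\omega,K}\mathbf 1\{\tau_\omega\le K\}\big].$$
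The process $\Lambda_{\omega,k}^2/\prod_{l\le\min\{k,\tau_\omega\}}(1+4\varepsilon^2\xi_l(\omega)^2)$ is also a martingale with mean one under $\mathbb P_0$. Moreover, $\sum_{l\le\tau_\omega}\xi_l(\omega)^2\le m+(n_0+1)\alpha^2\le2m$. Hence
$$\mathbb E_0\Lambda_{\omega,k}^2\le e^{8\varepsilon^2m}=N^{1/4}.\tag{10}$$

Now fix $(j,a)$, and index $\Lambda$ and $\tau$ by $i$ alone. Let $T_{j,a}$ be the total number of trials of $(j,a)$. Let $F_i$ be the event that $T_{j,a}<n_0$ and there are at least $m$ hits for $(j,a,i)$. Then
$$\{\tau_i\le K\}\subseteq\{T_{j,a}\ge n_0\}\cup F_i .\tag{11}$$

**Step 2: the pair $(j,a)$ is not detected.** Let $\bar\Lambda_k=\frac1N\sum_i\Lambda_{i,k}$. Put $u_i=\frac1N\Lambda_{i,k-1}\mathbf 1\{\tau_i\ge k\}$, which is determined before episode $k$. A trial in episode $k$ uses one of $y_{k,1},\dots,y_{k,H}$, so
$$(\bar\Lambda_k-\bar\Lambda_{k-1})^2\le4\varepsilon^2\sum_{h=1}^H\Big(\sum_iu_i(y_{k,h,i}-\alpha)\Big)^2 .$$
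By independence of the coordinates and (10), the right side has mean at most
$$4\varepsilon^2H\alpha\,\mathbb E_0\sum_iu_i^2\le16\varepsilon^2N^{-3/4}.$$
Martingale increments are orthogonal. Using (8), $HB\le N^{1/4}$ and $\log N\le N^{1/2}$, we get
$$\mathbb E_0(\bar\Lambda_K-1)^2\le16K\varepsilon^2N^{-3/4}\le\frac{HB\log N}{64N^{3/4}}\le\frac1{64}.$$
Therefore
$$\mathbb E_0\big[\bar\Lambda_K\mathbf 1\{T_{j,a}\ge n_0\}\big]\le\mathbb P_0(T_{j,a}\ge n_0)+\tfrac18 .\tag{12}$$

**Step 3: few coordinates receive many hits.** A *selection* is a set $I$ of fewer than $n_0$ steps, with at most one step from each episode. There are at most $(H+1)^K$ selections. Call coordinate $i$ *heavy* for $I$ if $\sum_{(k,h)\in I}y_{k,h,i}\ge m$.

For a fixed selection, these sums are independent across $i$ and have mean at most $m/2$. By Lemma C.2, each coordinate is heavy with probability at most $e^{-m/6}$. Let $M=H^2B$. By (8), the probability that some selection has at least $M$ heavy coordinates is at most
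$$(H+1)^K(Ne^{-m/6})^M\le e^{KH-Mm/12}\le e^{-KH}\le1/N .$$

On $F_i$, the trials of $(j,a)$ form a selection for which $i$ is heavy. Hence $\sum_i\mathbb P_0(F_i)\le M\le N^{1/2}$. By the Cauchy-Schwarz inequality and (10),
$$\frac1N\sum_i\mathbb E_0[\Lambda_{i,K}\mathbf 1_{F_i}]\le\sqrt{N^{1/4}N^{-1/2}}=N^{-1/8}\le\tfrac18 .\tag{13}$$

Since $\sum_{j,a}T_{j,a}\le K$, the average of $\mathbb P_0(T_{j,a}\ge n_0)$ over the $B$ pairs is at most $K/(Bn_0)=1/4$. Combining this with (11), (12) and (13) proves (9).

**Smaller $K$.** Let $K<K_0=\lceil SAH\log N\rceil$, and use the instances built for $K_0$. Suppose an algorithm has expected regret at most $D$ over $K$ episodes on all of them. Restarting it every $K$ episodes gives regret at most $2K_0D/K$ over $K_0$ episodes. This must be $\Omega(K_0)$, so $D=\Omega(K)$.

**Low-rank MDPs.** Use one coordinate for each latent state other than $\perp$, and two further coordinates, *win* and *lose*. Pad with zeros to dimension $S+1$. Define the features of instance $\omega$ as follows.

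- A trial with mean reward $u$ has mass $u$ on win and $1-u$ on lose.
- A pair at $\perp$ has all its mass on lose.
- Every other pair has the law of its next latent state as its feature vector.

Let the coordinate of $\psi$ for latent state $s$ be $q_s$, and let its win and lose coordinates be the point mass at $\perp$. Let $\rho$ be the unit vector at win. Then Definition 3.2 holds for the class of these $BN$ feature maps. The instances are unchanged, so the same bound applies. ∎

**Sample complexity.** In these instances, an $(\varepsilon/10)$-optimal policy hits with probability at least $0.74$. Suppose a learner finds such a policy with probability $0.95$ within $K/20$ episodes, in every instance. Playing it afterwards gives at least $0.95^2\cdot0.74K>0.63K$ hits in expectation, which contradicts the consequence of (9) above. So more than $K/20=\Omega(SAH\log N/\varepsilon^2)$ episodes are needed, as stated in Remark 5.4.

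### B.3 Proof of Theorem 5.5

Let $n=\min\{\mathfrak s,H\}\ge2$. Take $x_1,\dots,x_n$ and cells $C_i=\phi_i^{-1}(s_i)$ as in Definition 3.4. Let $B=n(A-1)\ge2$ and $\varepsilon=\frac1{20}\min\{1,\sqrt{B/K}\}$.

The initial observation is uniform on $\{x_1,\dots,x_n\}$, and action $0$ redraws it from this distribution with no reward. Any other action pays a Bernoulli reward and leads to $\perp$, which is absorbing and pays nothing. In instance $\omega=(i,a)$, the mean reward of action $a'\neq0$ at $x$ is
$$\tfrac12+\varepsilon\,\mathbf 1\{x\in C_i,\ a'=a\}.$$
This is a block MDP with decoder $\phi_i$ extended by $\perp$. Its emissions are the uniform distribution conditioned on each cell, and cells of mass zero are never visited. Waiting for $x_i$ until step $H$ shows that $J^*\ge\frac12+(1-1/e)\varepsilon$.

We finish with the argument of Auer et al. (2002). Let $T_\omega$ be the number of times action $a$ is played at $x_i$. Let $\mathbb P_0$ be the law when all these Bernoulli rewards have mean $\frac12$. The only reachable point of $C_i$ is $x_i$, so the chain rule gives
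$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\omega)=-\tfrac12\log(1-4\varepsilon^2)\,\mathbb E_0T_\omega\le4\varepsilon^2\,\mathbb E_0T_\omega.$$
By Pinsker's inequality, $\mathbb E_\omega T_\omega\le\mathbb E_0T_\omega+K\varepsilon\sqrt{2\mathbb E_0T_\omega}$. Since $\sum_\omega T_\omega\le K$, Jensen's inequality gives
$$\frac1B\sum_\omega\mathbb E_\omega T_\omega\le\frac KB+K\varepsilon\sqrt{\frac{2K}B}\le0.58K .$$
The expected total reward in instance $\omega$ is at most $K/2+\varepsilon\,\mathbb E_\omega T_\omega$. So some instance has expected regret at least $(1-1/e-0.58)\varepsilon K\ge\varepsilon K/20$. The theorem follows from $B\ge nA/2$. ∎

## Appendix C. Auxiliary Lemmas

**Lemma C.1.** For $|y|\le1/2$, we have $e^{y-y^2}\le1+y$ and $e^{-y+y^2}\le1-y+3y^2$.

*Proof.* The function $\log(1+y)-y+y^2$ vanishes at zero and has derivative $y(1+2y)/(1+y)$, so it is nonnegative on this interval. For the second inequality, let $u=y^2-y\le3/4$. Then $e^u\le1+u+\frac34u^2$ and $u^2\le\frac94y^2$. ∎

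**Lemma C.2 (Chernoff bound).** If $X$ is binomial with mean at most $m/2$, then $\mathbb P(X\ge m)\le e^{-m/6}$.

*Proof.* We have $\mathbb P(X\ge m)\le2^{-m}\,\mathbb E2^X\le2^{-m}e^{m/2}\le e^{-m/6}$. ∎

**Lemma C.3.** In a low-rank MDP, $\sum_x\max_zP(x\mid z)\le d$.

*Proof.* We use a barycentric spanner (Awerbuch and Kleinberg, 2008). Among the vectors $\phi^*(z)$, choose a basis $\phi^*(z_1),\dots,\phi^*(z_{d'})$ of their span with the largest absolute determinant. By Cramer's rule, every $\phi^*(z)$ is a combination of this basis with coefficients in $[-1,1]$. Hence $P(x\mid z)\le\sum_{i\le d'}P(x\mid z_i)$. Summing over $x$ gives $d'\le d$. ∎
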